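\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{Overcomplete latent trees are learnable for most\\ transition probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent tree model generates $n$ observed leaves by running a hidden Markov process down a tree. We study the problem of learning the distribution of the leaves from independent samples. In the worst case this is as hard as learning noisy parities, even if the tree is known. Beyond two hidden states, the known efficient algorithms for general trees need rank conditions, and these fail when a leaf takes fewer values than a hidden node. We show that the hard models are rare. Take any model on a binary tree of any depth, with $r$ hidden states and leaves that may be single bits, and randomly perturb its transition probabilities by $\sigma$. With high probability, our algorithm learns the resulting distribution to total variation distance $\eps$ in time $\poly(n,r,1/\sigma,1/\eps)$. There is no assumption on rank, sparsity or mixing. The learner does not need the tree itself: the left-to-right order of its leaves is enough.
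\end{abstract}

\section{Introduction}

Latent trees are a basic model of data with hidden hierarchical structure. They include the general Markov model of evolution, hidden Markov models, and grammars with a fixed parse tree. Often the model is \emph{overcomplete}: a hidden node has many more states than a leaf has symbols. The standard spectral methods then break down, because no leaf carries enough information about the state next to it. To our knowledge, no polynomial-time algorithm was known for overcomplete trees with a constant-size alphabet, even with a known tree and randomly perturbed parameters. We give one, and it works for inverse-polynomially small perturbations of an arbitrary model.

\subsection{Related work}

Two-state trees can be learned in polynomial time without further assumptions \cite{CGG,CDDK}. Mossel and Roch \cite{MR} handled more states when the transition matrices are square and have determinants bounded away from $0$ and $1$. Following \cite{KMR}, they also showed that a four-state model on a known caterpillar tree can encode parity with noise. Spectral algorithms for chains \cite{HKZ} and trees \cite{PSX,ACH} assume that the observations at a node have full rank in its hidden state. This excludes overcomplete models.

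Work on the overcomplete case has concentrated on chains. Huang et al.\ \cite{HGKD} learn generic hidden Markov models from exact moments. Sharan et al.\ \cite{SKLV} asked when polynomially many samples suffice. They gave an algorithm for sparse, well-conditioned transitions with few short cycles and random sparse outputs. They also showed that, for small alphabets, recovering the \emph{parameters} can take superpolynomially many samples. The closest earlier result is the smoothed analysis of Bhaskara et al.\ \cite{BCPV}, which needs observations of dimension $r^{\Omega(1)}$ and a sparse, well-conditioned transition matrix. These papers recover the parameters of a time-homogeneous chain. We learn only the distribution, and each node is perturbed separately, so our theorem does not contain theirs. Arbitrary chains can also be learned if conditional queries are allowed \cite{KKMZ,LM}.

Smoothed analysis is due to Spielman and Teng \cite{ST}. Our starting point is the paper of Kalai and Teng \cite{KT}, who used a random perturbation as a replacement for queries in learning decision trees. Their idea has been extended to DNF formulas \cite{KST} and to juntas under Markov random fields \cite{CK}. In those problems all variables are observed.

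\subsection{Main result}

A \emph{latent tree model} is given by a rooted tree with leaves $[n]=\{1,\dots,n\}$ in which every internal node has two children. Each node $v$ has a state $X_v$ that takes at most $r$ values. The state of the root is drawn from a root distribution. Each internal node has a \emph{rule}, which has one \emph{row} for each of its states. A row is a distribution on the pairs of states of the two children. The states are generated from the root down. The learner knows the leaf alphabets and sees only the vector $Y$ of leaf states, whose law we call $P$. In the general Markov model of evolution, the children are conditionally independent and each edge has a transition matrix.

Here is a concrete case of our result. An adversary picks a general Markov model. Then the root distribution and each row of each transition matrix is independently changed from $\bar p$ to $(1-\sigma)\bar p+\sigma U$, where $U$ is a uniformly random probability vector. With high probability, the new model is learned in time $\poly(n,r,1/\sigma,1/\eps)$.

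We need only one property of this perturbation. For $\phi\ge1$, call a random probability vector $p$ \emph{$\phi$-smooth} if, for every fixed probability vector $p^*$ and every $x\in[0,1]$, the laws of $p$ and $(1-x)p+xp^*$ are within total variation distance $\phi x$. A random model is $\phi$-smooth if the root distribution and the rows of all the rules are independent, and the root distribution and both marginals of every row are $\phi$-smooth.

The example above is $(r/\sigma)$-smooth. Indeed, moving $p$ toward $p^*$ replaces $U$ by a uniform point of the smaller simplex $\{u: u\ge a,\ \sum_j u_j=1\}$, where $a=\frac{x}{\sigma}(p^*-(1-\sigma)\bar p)$. The distance between the two laws is $\Pr[\exists j: U_j<a_j]\le r\sum_j\max(a_j,0)\le rx/\sigma$. Perturbing the rows of arbitrary rules in the same way gives an $(r^2/\sigma)$-smooth model.

The \emph{cluster} of a node is the set of leaves in its subtree.

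\begin{theorem}\label{th:main}
Fix a tree with $n$ leaves and a family $\cC$ of subsets of $[n]$ that contains all its clusters. Draw a $\phi$-smooth model on this tree, with at most $r$ states per node. Given $\cC$, $r$, $\phi$, numbers $\eps,\delta\in(0,1)$ and independent samples from $P$, Algorithm~T uses time and samples $\poly(n,r,|\cC|,\phi,1/\eps,1/\delta)$. With probability at least $1-\delta$ over the model, the samples and its own coins, it outputs a distribution $q$ with
$$\sum_y|q(y)-P(y)|\le\eps .$$
The distribution $q$ can be evaluated and sampled in polynomial time.
\end{theorem}

If the tree is known, take $\cC$ to be its $2n-1$ clusters. If only the order of the leaves is known, take $\cC$ to be the set of all intervals. Time is counted in arithmetic operations. The degree of the polynomial is an absolute constant, but it is large and we have not optimized it. The output is an autoregressive model, and we recover neither the parameters nor the tree.

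\subsection{The approach}

Kalai and Teng showed that, after a random shift of the input biases, each heavy Fourier term is accompanied by noticeable sub-terms. The important features can then be assembled from smaller ones. Their proof rests on a continuous Schwartz--Zippel lemma. We follow the same plan, with low rank in place of Fourier sparsity.

Consider a subtree with cluster $I$. Let $F^i$ be the law of its leaves given that its root has state $i$. To move up the tree we would like to know every $F^i$, but we observe only the mixture $P_I=\sum_i\mu_iF^i$. In the parity example, $F^0$ and $F^1$ are uniform on the strings where a secret parity is even and odd, and $\mu=(\frac12,\frac12)$ hides the secret. A perturbation of $\mu$ exposes it.

In general one mixture cannot determine $r$ unknown functions, but it does confine them. Split $I$ along an edge and view $P_I$ as a matrix. For a generic $\mu$, this matrix has the largest rank among all the mixtures. A classical fact \cite{Fl} then says that each $F^i$ maps its kernel into its image. We prove a robust version of this fact for three-way splits, which plays the role of the Schwartz--Zippel lemma. By combining all the splits, we show that each $F^i$ is close to the span of the products of $O(1)$ \emph{slices} of $P_I$. This span has polynomial dimension and can be found from samples.

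That step multiplies the error by a polynomial factor, which we cannot afford at every level of the tree. We therefore alternate it with a step that \emph{squares} the error, by adding one approximation for each node and subtracting one for each edge. On a path, this is the Richardson iteration used in space-bounded derandomization \cite{AKM,CDR,PV}. A formula of the same shape describes the tangent space of tensor trains \cite{LOV}.

Squaring requires us to learn subtrees with a smaller subtree removed, jointly with the state at the point of removal. In a deep tree that state may be almost invisible from the leaves. We show that in this case the nearby subtrees are almost independent, so that a first-order expansion suffices.

\section{Organization}

Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:key} shows that, in a perturbed model, good features for small sets of leaves generate better features for larger sets. Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{th:main}. Section~\ref{sec:conc} lists open questions.

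\section{Preliminaries}\label{sec:prelim}

Let $\Lambda=2nr|\cC|\phi/\delta$. We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$. Every $O(1)$ in this paper is an absolute constant. We fix a parameter $0<\kappa\le1/\Lambda$, to be chosen in Section~\ref{sec:alg}, and set $\tau=\kappa^3$.

For $J\subseteq[n]$, a \emph{function on $J$} is a real function of the states of the leaves in $J$. A function on $\emptyset$ is a number. We write $\|f\|=\sum_y|f(y)|$ and $\langle\psi,f\rangle=\sum_y\psi(y)f(y)$. Distances between functions, and norms of operators on functions, refer to this norm. The product of functions on disjoint sets is written $f\otimes g$. Norms of functions and of operators are multiplicative under $\otimes$. A \emph{test} is a function with values in $[-1,1]$.

Let $P_I$ be the marginal of $P$ on $I$. For $J\subseteq I$, a \emph{slice} of $P_I$ on $J$ is a function
$$f(y_J)=\sum_{y_{I\setminus J}}P_I(y_J,y_{I\setminus J})\,\psi(y_{I\setminus J}),$$
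where $\psi$ is a test. Every slice satisfies $|f|\le P_J$ pointwise.

\subsection{Pieces of a tree}

We will learn every prefix of the leaves. So let $m\in[n]$, and call the leaves $1,\dots,m$ \emph{visible}. The following notions depend on $m$, and all statements about them are made for every $m$.

A \emph{piece} $B$ is a connected set of nodes. Its \emph{top} is its highest node. Its \emph{holes} are the nodes outside $B$ whose parents are in $B$. Let $L(B)$ be its set of visible leaves. The \emph{table} $F_B$ has one \emph{entry} for each state $i$ of the top and each tuple $j$ of states of the holes. This entry is the function on $L(B)$ given by
$$F_B^{ij}(y)=\Pr[\,Y_{L(B)}=y,\ X_{\rm holes}=j\mid X_{\rm top}=i\,].$$
Entries have norm at most $1$ and depend only on the rules of the nodes in $B$. If $B$ is partitioned into pieces, then $F_B$ is obtained by \emph{gluing} their tables: multiply the entries, and sum over the state at the lower end of each cut edge. We write $F_s$ for the table of the whole subtree of a node $s$.

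A \emph{segment} is a piece with at most one hole. There are at most $4n^2$ segments. A piece with $k\ge1$ holes splits into at most $2k-1$ segments and $k-1$ single internal nodes: remove the nodes at which the paths to the holes diverge. We call $(I,J)$ a \emph{true pair} if, for some $m$, there are segments $B'\subseteq B$ with $I=L(B)$ and $J=L(B')\ne\emptyset$.

\subsection{Pools of features}

A \emph{pool} is a finite collection of functions of norm at most $1$, each on some set of leaves. It always contains the indicator of every state of every single leaf. A \emph{$c$-product} on $J$ is a product of at most $c$ pool functions whose sets partition $J$. The empty product is $1$. The \emph{weight} of a linear combination is the sum of the absolute values of its coefficients.

A pool is \emph{$\ell$-accurate} if, for every true pair $(I,J)$ with $|I|\le\ell$,
\begin{enumerate}
\item[(a)] it contains a function within $\tau$ of $P_I$, and
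\item[(b)] it contains $r^2$ functions on $J$ such that every slice of $P_I$ on $J$ is within $\tau$ of a combination of them of weight at most $1/\tau$.
\end{enumerate}

For $0\le\eta\le1$, call $f$ \emph{$\eta$-simple} if $\|f-g\|\lesssim\eta$ for some combination $g$ of $O(1)$-products of weight $\kappa^{-O(1)}$. A table is $\eta$-simple if all its entries are. A table with at most one visible leaf is $0$-simple. Gluing $O(1)$ tables that are $\eta$-simple gives an $\eta$-simple table, with larger constants. Our proofs enlarge these constants a bounded number of times, always starting from $\ell$-accuracy, which has no hidden constants. So the constants do not depend on $\ell$ or on the pool.

We project onto the span of given functions using the next lemma. It is a regularized form of the well-conditioned bases used in $\ell_1$ regression \cite{Cl}. Its proof is at the end of Section~\ref{sec:alg}.

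\begin{lemma}\label{lem:frame}
Let $f_1,\dots,f_N$ be functions of norm at most $1$ on a finite set, and let $0<\rho<1$. There are tests $\psi_1,\dots,\psi_N$ and functions $b_1,\dots,b_N$ with the following properties. Each $b_a$ has norm at most $\poly(N)$ and is a combination of $f_1,\dots,f_N$ of weight at most $\poly(N)/\rho$. The operator $\Pi h=\sum_a\langle\psi_a,h\rangle b_a$ satisfies
$$\|\Pi\|\le\poly(N)\qquad\text{and}\qquad\|\Pi f_a-f_a\|\le\poly(N)\,\rho\quad\text{for all }a .$$
Suppose further that we can evaluate each $f_a$, and can evaluate and sample a distribution $q_a\ge|f_a|$. Then, with probability $1-\delta'$, we can find the $\psi_a$ and $b_a$ in $\poly(N,1/\rho,\log(1/\delta'))$ steps. Their values at $y$ are computed from $f_1(y),\dots,f_N(y)$ in $\poly(N)$ steps.
\end{lemma}

We call $(\psi_a,b_a)_{a\le N}$ a \emph{$\rho$-frame} for $f_1,\dots,f_N$.

\section{Properties of features in perturbed trees}\label{sec:key}

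An accurate pool describes only observable quantities. The central lemma says that, for most models, it describes the hidden tables as well.

\begin{lemma}\label{lem:heart}
With probability at least $1-\delta/2$ over a $\phi$-smooth model, the following holds for every $\ell$ and every $\ell$-accurate pool. If $B$ is a segment with $|L(B)|\le\ell$, then $F_B$ is $\kappa^2$-simple.
\end{lemma}

The proof uses two tools. The first is our analogue of the continuous Schwartz--Zippel lemma of \cite{KT}. Their lemma says that a fixed polynomial with a large leading coefficient is rarely small at a random point. Our polynomial is defined by tests that are chosen \emph{after} the point is drawn, and we use low rank to limit that choice.

\begin{lemma}\label{lem:SZ}
Let $J_1,\dots,J_4$ be disjoint sets of leaves. For $a=1,2,3$ let $U_a$ be a space of functions on $J_a$ of dimension at most $d$, where $d\ge1$, and let $U_4$ be the space of all functions on $J_4$. Let $G(\theta)\in U_1\otimes U_2\otimes U_3\otimes U_4$ be a polynomial of degree at most $2$ in a vector $\theta$. Fix $\theta^*$, $\phi'\ge1$, $\tau'>0$ and $0<\delta'<1$. Let $\theta$ be random, and suppose that for every $x\in[0,1]$ the laws of $\theta$ and $(1-x)\theta+x\theta^*$ are within total variation distance $\phi'x$.

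Call a test $u$ on $J_a$ \emph{null at $\theta$} if $|\langle u\otimes v,G(\theta)\rangle|\le\tau'$ for every test $v$ on the union of the other three sets. Then, with probability at least $1-\delta'$, all tests $u_1,\dots,u_4$ on $J_1,\dots,J_4$ such that $u_1,u_2,u_3$ are null at $\theta$ satisfy
\begin{equation}\label{eq:SZ}
|\langle u_1\otimes u_2\otimes u_3\otimes u_4,\,G(\theta^*)\rangle|\le 600\,d^5\phi'^2\tau'/\delta'^4 .
\end{equation}
\end{lemma}

\begin{proof}
Call a point $\theta$ \emph{bad} if some such tests violate (\ref{eq:SZ}). Let $k=\lceil6d/\delta'\rceil\le 7d/\delta'$ and $\gamma=\delta'/(2\phi'k)$, and write $\theta(x)=(1-x)\theta+x\theta^*$. We claim that, for every $\theta$, at most $3d$ of the values $x\in\{\gamma,2\gamma,\dots,k\gamma\}$ make $\theta(x)$ bad.

Suppose there are more, and choose violating tests $u_1^x,\dots,u_4^x$ for each of them. Any finite set of vectors in dimension $d$ has a subset of size at most $d$ that generates all of them with coefficients in $[-1,1]$. (Take a basis of their span of maximum volume and use Cramer's rule; this is a barycentric spanner \cite{AK}.) Apply this to the $u_1^x$, viewed as functionals on $U_1$, to get a set $S_1$ of values of $x$. Remove $S_1$ and apply it to the remaining $u_2^x$ to get $S_2$. Remove $S_2$ and apply it to the remaining $u_3^x$ to get $S_3$.

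Some bad value $x$ lies in none of the three sets. Expand $u_1^x,u_2^x,u_3^x$ in the three spanners. The left side of (\ref{eq:SZ}) for the tests of $x$ is then at most a sum of $d^3$ numbers $|p(1)|$, where
$$p(z)=\langle u_1^{x_1}\otimes u_2^{x_2}\otimes u_3^{x_3}\otimes u_4^{x},\,G(\theta(z))\rangle,\qquad x_a\in S_a .$$
Each $p$ has degree at most $2$. Since $u_a^{x_a}$ is null at $\theta(x_a)$, we have $|p(x_a)|\le\tau'$ for $a=1,2,3$. These three points lie in $[0,1]$ and are at least $\gamma$ apart, because the $S_a$ are disjoint. Lagrange interpolation gives $|p(1)|\le3\tau'/\gamma^2$. But $3d^3\tau'/\gamma^2\le588\,d^5\phi'^2\tau'/\delta'^4$, so the tests of $x$ satisfy (\ref{eq:SZ}). This contradiction proves the claim.

By averaging, some fixed $x\le k\gamma$ has $\Pr[\theta(x)\text{ is bad}]\le3d/k\le\delta'/2$. Therefore $\Pr[\theta\text{ is bad}]\le\delta'/2+\phi'k\gamma=\delta'$.
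\end{proof}

The second tool is an identity that cancels first-order errors. We use it in two settings. For a piece $A$, let $T_A$ be either the table $F_A$ or the identity operator on functions on $L(A)$. In both settings, if $B$ is partitioned into pieces then $T_B$ is the product of the $T_A$ over the parts. The product is gluing in the first setting and $\otimes$ in the second. It is multilinear and associative.

Let $\Theta$ be a connected subset of a piece $B$. Deleting an edge $e$ of $\Theta$ partitions $B$ into two pieces, which we call \emph{branches}. A node $v$ of $\Theta$ also gives a partition of $B$. Its parts are the branches on the far side of the edges of $\Theta$ at $v$, of which there are at most three, and a \emph{central} piece containing $v$. Suppose that $T_A=Q_A+E_A$ for every branch $A$. Let $T[e]$ and $T[v]$ be the products over these partitions, with $Q_A$ in place of $T_A$ for every branch.

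\begin{lemma}\label{lem:cancel}
The difference
$$\sum_{v\in\Theta}T[v]-\sum_{e\in\Theta}T[e]-T_B$$
is a signed sum of at most $10n$ products over these partitions. In each of them, two or three branches contribute $E_A$ and the other parts contribute $T_A$.
\end{lemma}

\begin{proof}
Substitute $Q_A=T_A-E_A$ and expand. Each term with no $E_A$ equals $T_B$, and $\Theta$ has one more node than it has edges. So these terms cancel against $-T_B$. A branch $A$ occurs in exactly two partitions: that of the edge that cuts it off, and that of the endpoint of this edge outside $A$. In both, the term containing only $E_A$ is the product of $-E_A$ and $T_{B\setminus A}$, so the two terms cancel. At most four terms per node and one per edge remain.
\end{proof}

We can now prove the central lemma.

\begin{proof}[Proof of Lemma~\ref{lem:heart}]
Call a node $s$ \emph{loud} if $\|F_s^a-F_s^{a'}\|>\kappa$ for some states $a,a'$, and \emph{quiet} otherwise. Call a segment $B$ \emph{anchored} if it has no hole, or if its hole $u$ has a loud child $s$. In the first case let $B^+=B$. In the second case let $B^+$ be the segment made of $B$, $u$ and the subtree of $s$. If both children of $u$ are loud, we treat both choices of $s$.

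\medskip\noindent\emph{Step 1: the good event.}
Let $B$ be a segment with hole $u$, and let $s$ be a child of $u$. Condition on the rules in $B$ and in the subtree of $s$. This fixes $F_B$ and $F_s$. Suppose that $s$ is loud, as witnessed by $a,a'$. Let $\psi$ be the indicator of the set $\{F_s^a>F_s^{a'}\}$ minus the probability of this set under $F_s^{a'}$. Then $\psi$ is a test, and the vector $h$ with coordinates $h_t=\langle\psi,F_s^t\rangle$ has $h_{a'}=0$ and $h_a>\kappa/2$.

Let $\mu$ be the law of the top of $B$, let $M$ be the transition matrix from $u$ to $s$, and put $\theta=(\mu,M)$. The slice of $P_{L(B^+)}$ on $L(B)$ given by $\psi$ is
$$G(\theta)=\sum_{i,j}\mu_i\,(Mh)_j\,F_B^{ij},$$
which has degree $2$ in $\theta$. Fix an entry $H=F_B^{ij}$. Define $\theta^*$ by making $\mu$ the point mass at $i$, row $j$ of $M$ the point mass at $a$, and all other rows of $M$ the point mass at $a'$. Then $G(\theta^*)=h_aH$.

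The vector $\mu$ and the rows of $M$ are independent of each other and of the rules we conditioned on. Either $\mu$ is the root distribution, or $\mu=\mu'M'$, where $\mu'$ is the law of the parent of the top and $M'$ is an independent transition matrix. Moving every row of $M'$ toward a point mass moves $\mu$ toward it by the same amount. So $\theta$ meets the hypothesis of Lemma~\ref{lem:SZ} with $\phi'=2r\phi$.

If $B$ has no hole, we condition on the rules in $B$ and use $\theta=\mu$ and $G(\theta)=\sum_i\mu_iF_B^i=P_{L(B)}$. For $H=F_B^i$, the point mass $\theta^*$ at $i$ gives $G(\theta^*)=H$.

Now let $B_1,B_2,B_3$ be disjoint segments inside $B$. Put $J_t=L(B_t)$ for $t\le3$, and let $J_4$ be the rest of $L(B)$. Let $U_t$ be the span of the entries of $F_{B_t}$, which has dimension at most $r^2$. By gluing, $G(\theta)\in U_1\otimes\dots\otimes U_4$. Apply Lemma~\ref{lem:SZ} with $\tau'=\Lambda^{c_0}\tau$, where $c_0$ is the absolute constant in (\ref{eq:null}) below. There are $\Lambda^{O(1)}$ choices of $m,B,s,H,B_1,B_2,B_3$, so we may take $\delta'=\Lambda^{-O(1)}$ and a union bound. With probability at least $1-\delta/2$, for every anchored $B$ and all these choices,
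\begin{equation}\label{eq:good}
|\langle u_1\otimes u_2\otimes u_3\otimes u_4,H\rangle|\lesssim\tau/\kappa=\kappa^2\qquad\text{whenever $u_1,u_2,u_3$ are null at $\theta$.}
\end{equation}
This event does not refer to any pool. Assume that it holds, and fix an $\ell$-accurate pool.

\medskip\noindent\emph{Step 2: anchored segments.}
Let $B$ be anchored, and suppose that $I=L(B^+)$ has size at most $\ell$. We show that every entry $H$ of $F_B$ is $\kappa^2$-simple.

For each segment $B'\subseteq B$ with $L(B')\neq\emptyset$, the pair $(I,L(B'))$ is true. Let $R_{B'}$ be the operator of a $\tau^2$-frame for the $r^2$ functions given by (b). If $L(B')=\emptyset$, let $R_{B'}=\Id$. Put $D_{B'}=\Id-R_{B'}$. By (b) and Lemma~\ref{lem:frame}, there is an absolute constant $c_0$ with
\begin{equation}\label{eq:null}
\|D_{B'}\|\le\Lambda^{c_0}\quad\text{and}\quad\|D_{B'}f\|\le\Lambda^{c_0}\tau\quad\text{for every slice $f$ of $P_I$ on $L(B')$.}
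\end{equation}

Consider operators on the functions on $L(A)$, for a piece $A\subseteq B$. Call one \emph{basic} if it is a tensor product of $O(1)$ factors, each of which is some $R_{B'}$ or the identity on a single leaf. Call it \emph{$t$-null} if it is the tensor product of $t$ operators $D_{B'}$, for disjoint segments $B'\subseteq A$, and an operator of norm $\lesssim1$ on the remaining leaves. Say that $A$ has a \emph{$t$-expansion} if its identity operator is a signed sum of $\lesssim1$ operators, each of them basic or $t$-null.

Every piece with at most three holes has a $1$-expansion: split it into segments and internal nodes, and expand $\bigotimes(R_{B'}+D_{B'})$. Next, suppose that all pieces with at most $k+1$ holes have $t$-expansions, and take a piece with at most $k$ holes. Apply Lemma~\ref{lem:cancel} with $\Theta$ equal to this whole piece. Its branches have at most $k+1$ holes, so we can take $Q_A$ and $E_A$ to be the basic and the $t$-null parts of their expansions. The result is a $2t$-expansion. Using this twice, we find that $B$ has a $4$-expansion.

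Apply this expansion to $H$. By Lemma~\ref{lem:frame}, a basic operator maps $H$ to a combination of $O(1)$-products of weight $\kappa^{-O(1)}$. To bound the other terms, it suffices to show that
$$W=(D_{B_1}\otimes D_{B_2}\otimes D_{B_3}\otimes\Id)H$$
has norm $\lesssim\kappa^2$ whenever $B_1,B_2,B_3\subseteq B$ are disjoint segments.

Let $v_1,\dots,v_4$ be tests on $J_1,\dots,J_4$. For $t\le3$, contracting $G(\theta)$ with a test on the leaves outside $J_t$ gives a slice of $P_I$ on $J_t$. So by (\ref{eq:null}), $u_t=\Lambda^{-c_0}D_{B_t}^{\top}v_t$ is a test that is null at $\theta$. Then (\ref{eq:good}) gives
\begin{equation}\label{eq:weak}
|\langle v_1\otimes v_2\otimes v_3\otimes v_4,W\rangle|\lesssim\kappa^2 .
\end{equation}
Each space $D_{B_t}U_t$ has dimension at most $r^2$. By Auerbach's lemma and the Hahn--Banach theorem, it has a basis of norm-one functions whose coordinate functionals are given by tests. In these bases, $W$ is a sum of at most $r^6$ terms $g_1\otimes g_2\otimes g_3\otimes g$ with $\|g_t\|=1$, where $g$ is the contraction of $W$ with three tests. Taking $v_4$ to be the sign of $g$ in (\ref{eq:weak}) gives $\|g\|\lesssim\kappa^2$. Hence $\|W\|\lesssim\kappa^2$.

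\medskip\noindent\emph{Step 3: quiet segments.}
Let $B$ be a segment with a hole and $|L(B)|\le\ell$. Its \emph{spine} is the path from its top to the parent of its hole. Each spine node has one \emph{side child}, which is neither on the spine nor the hole. Suppose that the side children $s_1,\dots,s_k$, listed from the top down, are all quiet. Let $P_t$ be the marginal on the visible leaves under $s_t$. It is a mixture of the entries of $F_{s_t}$, so $\|F_{s_t}^a-P_t\|\le\kappa$ for all $a$. For any states $a_1,\dots,a_k$,
\begin{equation}\label{eq:quiet}
\bigotimes_tF_{s_t}^{a_t}\approx\bigotimes_tP_t+\sum_t\Bigl(\bigotimes_{t'<t}P_{t'}\Bigr)\otimes(F_{s_t}^{a_t}-P_t)\otimes\Bigl(\bigotimes_{t'>t}P_{t'}\Bigr),
\end{equation}
with error at most $(1+\kappa)^k-1-k\kappa\le(n\kappa)^2$.

Average (\ref{eq:quiet}) over the true joint law of the side children. The sum vanishes, so $\bigotimes_tP_t$ is within $(n\kappa)^2$ of $P_{L(B)}$. By (a), it is $\kappa^2$-simple. The same holds for the product over any run of consecutive $t$, since such a run also comes from a segment. Each $F_{s_t}$ is $\kappa^2$-simple by Step~2. So the left side of (\ref{eq:quiet}) is $\kappa^2$-simple. Every entry of $F_B$ is a combination of such left sides of weight at most $1$, and is therefore $\kappa^2$-simple.

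\medskip\noindent\emph{Step 4: all segments.}
The remaining case is a segment $B$ with a hole, a loud side child, and $|L(B)|\le\ell$. Let $u$ be the lowest spine node whose side child $s$ is loud. Partition $B$ into the part $B_1$ outside the subtree of $u$, the node $u$, the subtree of $s$, and the rest $B_2$, omitting empty parts. The segment $B_1$ is anchored, with $B_1^+\subseteq B$. So Step~2 applies to $B_1$, as it does to the subtree of $s$. Step~3 applies to $B_2$. Gluing the tables shows that $F_B$ is $\kappa^2$-simple.
\end{proof}

Lemma~\ref{lem:heart} turns an error of $\kappa^3$ into an error of $\kappa^2$. A second use of Lemma~\ref{lem:cancel} more than repairs this loss, and reaches one more leaf.

\begin{lemma}\label{lem:grow}
There is an absolute constant $c$ such that, on the event of Lemma~\ref{lem:heart}, the following holds for every $\ell\ge0$ and every $\ell$-accurate pool. If a piece $B$ has at most two holes and $|L(B)|\le\ell+1$, then every entry of $F_B$ is within $\Lambda^c\kappa^4$ of a combination of $c$-products of weight at most $\kappa^{-c}$.
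\end{lemma}

\begin{proof}
We must show that $F_B$ is $\kappa^4$-simple. By splitting and gluing, we may assume that $B$ is a segment. We may also assume that $|L(B)|\ge2$. Let $\Theta$ be the smallest connected set containing $L(B)$. Every edge of $\Theta$ has a visible leaf of $B$ on each side. So every branch $A$ has at most $\ell$ visible leaves, and it has at most two holes. By Lemma~\ref{lem:heart} and gluing, $F_A=Q_A+E_A$, where the entries of $Q_A$ are combinations of $O(1)$-products of weight $\kappa^{-O(1)}$ and the entries of $E_A$ have norm $\lesssim\kappa^2$.

Apply Lemma~\ref{lem:cancel} to the tables. The central piece at $v$ has no visible leaf other than possibly $v$. Hence $\sum_vT[v]-\sum_eT[e]$ is $0$-simple. It differs from $F_B$ by at most $10n$ glued products, each with at least two factors $E_A$. The entries of these products have norm $\lesssim\kappa^4$.
\end{proof}

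\section{Algorithm}\label{sec:alg}

The learner does not know the segments, so it tries every candidate. Let $\cR$ be the family of nonempty sets
$$(C\setminus C')\cap[m],\qquad C\in\cC,\quad C'\in\cC\cup\{\emptyset\},\quad m\in[n].$$
Both sets of every true pair belong to $\cR$. With $c$ from Lemma~\ref{lem:grow} and a large absolute constant $c_1$, put
$$\kappa=\eps\Lambda^{-c_1},\qquad\rho=\kappa^{2c+4},\qquad N=(1+nr+|\cR|+r^2|\cR|^2)^{2c}.$$
The number $N$ will bound the number of $2c$-products at all times. Note that $N\lesssim1$, with an exponent that does not depend on $c_1$. Below, $\widehat{\mathbb E}$ is an average over enough fresh samples to be accurate to within $\kappa^4$.

\begin{center}
\fbox{\parbox{5.9in}{
Algorithm {\sc T}.

Inputs: $\cC,r,\phi,\eps,\delta$, and samples $Y\sim P$.
\begin{enumerate}
\item Start with the pool of single-leaf indicators.
\item For $\ell=1,\dots,n$:
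\begin{enumerate}
\item For all $J\subseteq I$ in $\cR$ with $|I|=\ell$, and for $S\in\{J,I\setminus J\}$, list the $2c$-products on $S$. Pad the list with zero functions to length $N$, and compute a $\rho$-frame $(\psi^S_a,b^S_a)$ for it.
\item For all $I\in\cR$ with $|I|=\ell$, let $p_I=\sum_a\widehat{\mathbb E}[\psi_a^I(Y_I)]\,b^I_a$. Add to the pool the distribution
$$q_I(y)=\prod_{m\in I}\frac{|p_{I\cap[m]}(y_{I\cap[m-1]},y_m)|}{\sum_z|p_{I\cap[m]}(y_{I\cap[m-1]},z)|},$$
where a factor with denominator $0$ is taken to be uniform.
\item For all $J\subseteq I$ in $\cR$ with $|I|=\ell$, form the matrix
$$\widehat Z_{aa'}=\widehat{\mathbb E}\bigl[\psi^J_a(Y_J)\,\psi^{I\setminus J}_{a'}(Y_{I\setminus J})\bigr]$$
and find its top right singular vectors $v_1,\dots,v_{r^2}$. For each $t\le r^2$ let $f_t=\frac1N\sum_a(\widehat Zv_t)_a\,b_a^J$. Clip $f_t$ pointwise to $[-q_J,q_J]$ and add it to the pool.
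\end{enumerate}
\item Output $q=q_{[n]}$.
\end{enumerate}
}}
\end{center}

Pairs that are not true add useless functions to the pool. They do no harm, since Lemma~\ref{lem:grow} holds for every accurate pool.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first bound the running time. Every pool function is bounded pointwise by a known distribution, namely some $q_J$ or a point mass. So every product is bounded by a product of such distributions, as Lemma~\ref{lem:frame} requires.

The algorithm defines polynomially many functions, each by a polynomial-size computation on earlier ones. To evaluate them at a string $y$, go through them in order of creation. For a function on $S$, store its values at the at most $r$ strings that agree with $y_S$ except possibly at the largest element of $S$. The definitions only restrict a string to a subset or change its last symbol, so every value needed has already been stored. Thus evaluation takes polynomial time. We sample from $q_I$ one leaf at a time.

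Call a run \emph{good} if the event of Lemma~\ref{lem:heart} holds, all frames are correct, and all averages are within $\kappa^4$ of their expectations. The averages are of tests. So by Hoeffding's inequality and a union bound, polynomial time and samples make a run good with probability at least $1-\delta$.

We show by induction that, on a good run, the pool is $\ell$-accurate after round $\ell$. There is nothing to prove for $\ell=0$. Suppose the pool is $(\ell-1)$-accurate. Let $(I,J)$ be a true pair with $|I|=\ell$, given by segments $B'\subseteq B$. Write $\Pi_S$ for the operator of the frame on $S$.

The set $B\setminus B'$ consists of at most two pieces, each with at most two holes. By gluing, $P_I$ is a sum of at most $r^4$ terms $\lambda\,f\otimes g$. Here $\lambda\in[0,1]$, $f$ is an entry of $F_{B'}$, and $g$ is a product of entries of the tables of those pieces. By Lemma~\ref{lem:grow}, both $f$ and $g$ are within $\lesssim\kappa^4$ of combinations of $2c$-products of weight at most $\kappa^{-2c}$. Lemma~\ref{lem:frame} and the choice of $\rho$ give
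\begin{equation}\label{eq:proj}
\|\Pi_Jf-f\|\lesssim\kappa^4,\qquad\|\Pi_{I\setminus J}\,g-g\|\lesssim\kappa^4,\qquad\|(\Pi_J\otimes\Pi_{I\setminus J})P_I-P_I\|\lesssim\kappa^4 .
\end{equation}

\medskip\noindent\emph{Property (a).}
Taking $B'=B$ gives $\|\Pi_IP_I-P_I\|\lesssim\kappa^4$, and so $\|p_I-P_I\|\lesssim\kappa^4$. Each shorter prefix $I\cap[m]$ is the set $L(B)$ for a smaller number of visible leaves, so it obtained the same bound in an earlier round. For nonzero nonnegative vectors $w,w'$,
$$\|w\|\cdot\Bigl\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\Bigr\|\le2\|w-w'\| .$$
This remains true for $w'=0$ if $w'/\|w'\|$ is read as the uniform distribution. Replace the conditional distributions of $P_I$ by those of $q_I$ one at a time, starting from the last leaf. We get
\begin{equation}\label{eq:q}
\|q_I-P_I\|\le2\sum_{m\in I}\|p_{I\cap[m]}-P_{I\cap[m]}\|\lesssim\kappa^4 .
\end{equation}
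The same bound holds for $q_J$, since $(J,J)$ is a true pair.

\medskip\noindent\emph{Property (b).}
Let $Z$ be the expectation of $\widehat Z$, so that
$$(\Pi_J\otimes\Pi_{I\setminus J})P_I=\sum_{a,a'}Z_{aa'}\,b_a^J\otimes b_{a'}^{I\setminus J}.$$
All slices of $P_I$ on $J$ lie in the span of the entries of $F_{B'}$, so $Z$ has rank at most $r^2$. In spectral norm, $\widehat Z$ is within $N\kappa^4$ of $Z$. Hence $\sum_t\widehat Zv_tv_t^\top$ is within $2N\kappa^4$ of $Z$. Together with (\ref{eq:proj}), this gives
\begin{equation}\label{eq:lowrank}
\Bigl\|P_I-\sum_{t\le r^2}f_t\otimes h_t\Bigr\|\lesssim\kappa^4,\qquad\text{where }h_t=N\sum_{a'}(v_t)_{a'}\,b^{I\setminus J}_{a'}\text{ has norm}\lesssim1 .
\end{equation}

It remains to account for clipping. Let $f_t^*$ be the slice given by the test $\frac1N\sum_{a'}(v_t)_{a'}\psi_{a'}^{I\setminus J}$. Then $\Pi_Jf_t^*=\frac1N\sum_a(Zv_t)_ab_a^J$. A slice is a combination of the entries of $F_{B'}$ of weight at most $r^4$, so (\ref{eq:proj}) gives $\|f_t-f_t^*\|\lesssim\kappa^4$. Since $|f_t^*|\le P_J$, clipping changes $f_t$ by at most $\|f_t-f_t^*\|+\|P_J-q_J\|\lesssim\kappa^4$. So (\ref{eq:lowrank}) also holds for the clipped functions. Contracting it with any test on $I\setminus J$ shows that every slice is within $\lesssim\kappa^4$ of a combination of the clipped $f_t$ of weight $\lesssim1$.

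\medskip
The hidden factors in these bounds are at most $\Lambda^{c_2}$, for an absolute constant $c_2$ that depends on neither $\ell$ nor $c_1$. Take $c_1\ge\max(c_2,1)$. Then the errors are at most $\kappa^3=\tau$ and the weights are at most $1/\tau$, so the pool is $\ell$-accurate. Finally, (\ref{eq:q}) for $I=[n]$ gives $\|q-P\|\le\tau\le\eps$.
\end{proof}

It remains to construct frames.

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $\Omega$ be the domain, and write $f(y)=(f_1(y),\dots,f_N(y))$. Extend $\Omega$ by $N$ new points, at which $f$ takes the values $\rho e_1,\dots,\rho e_N$, where the $e_a$ are the standard basis vectors. Sums below run over the extended domain. Define the norm
$$\nu(\alpha)=\sum_y|\alpha\cdot f(y)|=\Bigl\|\sum_a\alpha_af_a\Bigr\|+\rho\|\alpha\|_1 .$$
By John's theorem there is an invertible matrix $A$ with
\begin{equation}\label{eq:john}
\|\alpha\|_2\le\nu(A\alpha)\le K\|\alpha\|_2\quad\text{for all }\alpha,\qquad K=O(N^{3/2}).
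\end{equation}
Put $g(y)=A^\top f(y)$ and $\psi(y)=g(y)/\|g(y)\|_2$, with $\psi(y)=0$ if $g(y)=0$. The matrix $\Gamma=\sum_y\psi(y)g(y)^\top$ is symmetric. We have $\sum_y\|g(y)\|_2\le\sum_a\nu(Ae_a)\le NK$. So for a unit vector $\alpha$, the Cauchy--Schwarz inequality gives
$$1\le\Bigl(\sum_y|\alpha\cdot g(y)|\Bigr)^2\le NK\,\alpha^\top\Gamma\alpha .$$
Thus $\Gamma^{-1}$ has spectral norm at most $NK$. Let $b(y)=\Gamma^{-1}g(y)$. The coefficient vector $A\Gamma^{-1}e_a$ of $b_a$ has $\nu$-norm at most $NK^2$. This bounds the norm and the weight of $b_a$, and hence $\|\Pi\|$.

On the extended domain, $\Pi$ fixes every function $\alpha\cdot g$, because $\sum_y\psi(y)(\alpha\cdot g(y))=\Gamma\alpha$. In particular it fixes every $f_a$. Dropping the new points changes each $\langle\psi_{a'},f_a\rangle$ by at most $\rho$. So on $\Omega$ we have $\|\Pi f_a-f_a\|\le N^2K^2\rho$.

For the algorithm, let $\bar q=\frac1N\sum_aq_a$, so that $\|f(y)\|_1\le N\bar q(y)$ on $\Omega$. Define $\hat\nu(\alpha)$ as $\rho\|\alpha\|_1$ plus the average of $|\alpha\cdot f(y)|/\bar q(y)$ over samples from $\bar q$. On the set $\|\alpha\|_1=1$, the averaged quantities lie in $[0,N]$ and are $N$-Lipschitz in $\alpha$. Apply Hoeffding's inequality on a net of size $O(N/\rho)^N$. With polynomially many samples, we get $|\hat\nu(\alpha)-\nu(\alpha)|\le\rho\|\alpha\|_1/2\le\nu(\alpha)/2$ for all $\alpha$.

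The unit ball of $\hat\nu$ is a symmetric convex body with a separation oracle and known inner and outer radii. The ellipsoid method approximates such a body by an ellipsoid to within a factor $O(N^{3/2})$ in polynomial time \cite[Section 4.6]{GLS}. This gives a matrix $A$ satisfying (\ref{eq:john}).

Finally, $A$ has spectral norm at most $K/\rho$, so $\|g(y)\|_2\le(NK/\rho)\,\bar q(y)$ on $\Omega$. Further samples from $\bar q$ therefore estimate $\Gamma$ to within $\rho/(2NK)$ in spectral norm. Using the estimate changes $\Gamma^{-1}$ by at most $NK\rho$. It thus changes the coefficient vector of each $b_a$ by at most $NK^2\rho$ in $\nu$-norm, which preserves all the stated bounds.
\end{proof}

\section{Conclusions}\label{sec:conc}

After an inverse-polynomial perturbation, a latent tree model with ordered leaves can be learned in polynomial time, whatever its depth and however small its alphabet. The perturbation does not have to make the hidden states recoverable from nearby leaves. It only has to ensure that the features needed at one stage are short products of features seen at earlier stages.

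Three questions remain. The first is whether the family $\cC$ can be dispensed with, so that nothing at all is known about the tree. The second concerns shared parameters, as in a time-homogeneous hidden Markov model. Our proof varies the parameters at the boundary of a segment while holding its interior fixed, and this is impossible when all nodes use the same rule. The third is whether the learner can output a latent tree model, and do so with a polynomial of modest degree.

\end{document}
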